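# Global Optimization with Fixed-Architecture Analytic Networks in High Dimension: Regret Exponent 1/2 on Boxes and 2/3 on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization, from noisy evaluations, of a function of $d$ variables that is known to be a neural network with analytic activations. The hidden architecture is fixed, and the first-layer pre-activations and the later weights are bounded. We assume no identifiability, strong convexity or monotonicity. We determine the best exponent of the horizon $T$ in a regret bound that is polynomial in $d$ for every such architecture. It is $1/2$ on boxes, $2/3$ on convex sets, and $1$ on arbitrary compact sets. The first exponent is attained by a new algorithm and the second by exploration-first. Both use a maximum-likelihood oracle, and the degree of the polynomial depends on the architecture. The exponent $2/3$ cannot be improved even on polytopes defined by $d^2$ inequalities. The lower bounds $2/3$ and $1$ use two-layer networks with a specially constructed analytic activation, which can be arbitrarily close to the sigmoid but is not the sigmoid itself.

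## 1. Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and let $f:\mathcal X\to\mathbb R$ be unknown and possibly non-concave. A learner wants to attain

$$f^*=\max_{x\in\mathcal X}f(x).\tag{1}$$

In each round $t=1,\dots,T$ it chooses $x_t\in\mathcal X$ and sees

$$y_t=f(x_t)+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\quad\sigma>0.\tag{2}$$

Its regret is $R_T=\mathbb E\sum_{t=1}^T(f^*-f(x_t))$.

Liu and Wang (2022, 2023) proposed to escape the curse of dimensionality in this problem by modelling $f$ with a parametric family, such as a small neural network. They give regret of order $T^{2/3}$ for exploration-first and $\sqrt T$ for their algorithm GO-UCB. Their analysis requires the expected square loss to have a unique minimizer and to be $\mu$-strongly convex near it. Networks violate the first requirement when hidden units can be permuted, and $\mu$ tends to zero when two units merge or an output weight vanishes. Without these conditions, polynomial approximation of an analytic network gives regret $\sqrt T(\log T)^{O(d)}$, which is again exponential in $d$.

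We ask whether the parametric form alone removes the curse of dimensionality, and at what rate in $T$. We fix the hidden architecture of an analytic network with bounded pre-activations and weights (Assumption 1) and let $d$ grow. The answer depends on the domain.

Our algorithm, GO-Slice, uses the following observation. A fitted network with $k$ first-layer units is constant on slices of $\mathcal X$ of codimension at most $k$. According to the fit, exploring a whole slice therefore costs no more than querying one of its points. We show that on a box, uniform samples from polynomially many slices control the error of the fit everywhere, with an accuracy proportional to the suboptimality of each point.

The contributions are as follows.

1. On every box, GO-Slice has regret $\mathrm{poly}(d,\log T)\sqrt T$. The same holds on every polytope whose $k$-dimensional projections have polynomially many vertices (Theorem 9).
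2. On every compact convex set, exploration-first has regret $\mathrm{poly}(d)\,T^{2/3}(\log T)^{1/3}$ (Theorem 10).
3. For every $\alpha<2/3$, some two-layer analytic architecture admits no bound $\mathrm{poly}(d)\,T^\alpha$ on polytopes with $d^2$ inequalities. On finite sets the same is true for every $\alpha<1$ (Theorem 13).

Thus, over all convex domains and all analytic architectures, the exponent of exploration-first is optimal among guarantees that are polynomial in the dimension.

## 2. Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and assume $T\ge2$. For a nonempty compact convex set $S$, let $\mathcal U(S)$ be the uniform distribution on $S$ within its affine hull, and put $\|h\|_S^2=\mathbb E_{x\sim\mathcal U(S)}h(x)^2$. The gap of a point is $\Delta(x)=f^*-f(x)$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the architecture and on $\sigma$, never on $d$, $\mathcal X$, $T$ or $f$.

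### 2.2 Assumptions

**Assumption 1 (Parametric family)** *An architecture is a known function $g(\theta,z)$ that is real-analytic on a neighborhood of $\Theta\times[-1,1]^k$, where $\Theta$ is a compact box. The objective belongs to*

$$\mathcal F=\{x\mapsto g(\theta,A(x)):\ \theta\in\Theta,\ A:\mathbb R^d\to\mathbb R^k\text{ affine},\ A(\mathcal X)\subset[-1,1]^k\}.\tag{3}$$

We write $R_T^*(g,\mathcal X)$ for the minimax regret over $\mathcal F$, and $\mathcal F-\mathcal F$ for the set of differences of two members. In the upper bounds we rescale $g$ and $\sigma$ so that $|g|\le1$.

**Remark 2** *The map $A$ is the first layer, and $\theta$ holds all later weights. Any fixed bound on the pre-activations can be absorbed into $g$. The assumption covers networks of any fixed depth and hidden widths with sigmoid, tanh, softplus, GELU or sine activations. Units may be redundant, inactive or arbitrarily close to one another.*

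The affine functions on $\mathcal X$, with the supremum norm, form a space of dimension at most $d+1$. Its unit ball has an $\varepsilon$-net of size $(3/\varepsilon)^{d+1}$, and $g$ is Lipschitz. We can therefore fix a $1/T$-net $\mathcal F_T\subset\mathcal F$ in the supremum norm with $\log|\mathcal F_T|\le Cd\log T$.

**Assumption 3 (MLE oracle)** *Given data $(x_i,y_i)_{i\le n}$, the learner can obtain a minimizer $\hat f$ of $\sum_i(\hat f(x_i)-y_i)^2$ over $\mathcal F_T$, together with its parameters.*

This assumption concerns computation only. Our lower bounds hold for all algorithms.

**Definition 4 (Shadow size)** *For a compact convex set $\mathcal X$, let $V_k(\mathcal X)$ be the supremum, over affine maps $A:\mathbb R^d\to\mathbb R^k$, of the number of extreme points of $A(\mathcal X)$.*

**Remark 5** *By Lemma 18, boxes have $V_k\le2d^{k-1}$. Products of standard simplices and matroid base polytopes have at most $d^2$ edge directions, so they have $V_k\le2d^{2k-2}$. The convex hull of $n$ points has $V_k\le n$. Every compact convex set has $V_1\le2$.*

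## 3. Main Results

We first turn the average-case guarantee of the MLE into a uniform one on convex sets. We then construct the slices, state the algorithm and bound its regret. Assumptions 1 and 3 hold throughout this section. The proofs are in Appendices C and D.

### 3.1 MLE Oracle and Guarantees

**Lemma 6 (MLE lemma)** *There is $E=Cd\log T\ge1$ with the following property. Fix nonempty compact convex sets $S_1,\dots,S_n\subset\mathcal X$, where $n\le T$, and query independent points $x_i\sim\mathcal U(S_i)$. With probability at least $1-2T^{-2}$, the oracle's output satisfies*

$$\sum_{i=1}^n\|\hat f-f\|_{S_i}^2\le E.\tag{4}$$

**Theorem 7 (From average error to uniform error)** *There is an integer $p\ge1$, depending only on $g$, with the following property. If $\mathcal X$ is convex, $S\subset\mathcal X$ is nonempty, compact and convex, and $h\in\mathcal F-\mathcal F$, then*

$$\max_{x\in S}|h(x)|\le Cd^{\,p}\|h\|_S.\tag{5}$$

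Inequality (5) replaces strong convexity of the loss. It compares two norms of the same function, so the parameters need not be identifiable. It also holds with the same constant on every convex subset, however thin.

### 3.2 The Algorithm

The near-optimal points of a network need not form a convex set, so (5) does not apply to them directly. The next theorem reduces the problem to a short list of convex sets.

**Theorem 8 (Slice design)** *Let $\mathcal X$ be compact and convex with $V=V_k(\mathcal X)<\infty$. There are numbers*

$$M=CV^{k+1}(\log T)^{2k+2}\ge1,\qquad H=Cd^{\,p}(\log T)^{k+1}\ge1$$

*with the following property. Given $\hat f\in\mathcal F$ and $\eta\ge1/T$, put*

$$\omega(x)=\eta+\max_{\mathcal X}\hat f-\hat f(x).$$

*Then there are at most $M$ compact convex sets $S_j\subset\mathcal X$ such that $\omega$ takes a constant value $\omega_j$ on $S_j$ and, for all $h\in\mathcal F-\mathcal F$,*

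$$\max_{x\in\mathcal X}\frac{|h(x)|}{\omega(x)}\le H\left(\max_j\frac{\|h\|_{S_j}}{\omega_j}+\frac1{T\eta}\right).\tag{6}$$

GO-Slice samples each set in inverse proportion to $\omega_j^2$, refits the network and halves $\eta$.

**Algorithm 1 GO-Slice**

**Input:** horizon $T$, MLE oracle, and the numbers $E,M,H$. The algorithm stops as soon as $T$ queries have been made.

**Phase I** (Exploration on slices)

1. Set $\beta=(24H)^2E$, $\eta_{\min}=\sqrt{M\beta/T}$ and $\eta=8$. Pick any $\hat f\in\mathcal F_T$.
2. While $\eta>\eta_{\min}$:
   - Form the sets $S_j$ of Theorem 8 for $(\hat f,\eta)$.
   - For each $j$, query $n_j=\lceil\beta/\omega_j^2\rceil$ independent points from $\mathcal U(S_j)$.
   - Replace $\hat f$ by the MLE on the data of this iteration, and replace $\eta$ by $\eta/2$.

**Phase II** (Exploitation)

1. Query a maximizer of $\hat f$ in all remaining rounds.

### 3.3 Regret Analysis

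**Theorem 9 (Regret of GO-Slice)** *Let $\mathcal X$ be compact and convex with $V=V_k(\mathcal X)<\infty$. GO-Slice calls the oracle $O(\log T)$ times and, for every $f\in\mathcal F$,*

$$R_T\le C\,d^{\,p+1/2}\,V^{(k+1)/2}(\log T)^{2k+3}\sqrt T.\tag{7}$$

*In particular, on every box, $R_T\le C\,d^{\,p+k^2/2}(\log T)^{2k+3}\sqrt T$.*

Exploration-first queries $n$ points from $\mathcal U(\mathcal X)$, calls the oracle once, and then queries a maximizer of the fit. It needs no bound on the shadows.

**Theorem 10 (Regret of exploration-first)** *Let $\mathcal X$ be any compact convex set, and take $n=\min\{T,\lceil(d^{2p+1}T^2\log T)^{1/3}\rceil\}$. For every $f\in\mathcal F$,*

$$R_T\le C\,d^{(2p+1)/3}\,T^{2/3}(\log T)^{1/3}.\tag{8}$$

**Remark 11 (Size of $p$)** *In general $p$ comes from a finiteness argument and is not explicit. For two-layer sigmoid networks of width $k$ one may take $p=4^k-1$ (Appendix C). Proposition 14 shows that no single power of $d$ serves all architectures in a $\sqrt T$ bound.*

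## 4. Lower Bounds

**Definition 12 (Lacunary activation)** *Let $s_j=2^{j^2}$. A real power series $\phi(z)=\sum_{r\ge0}c_rz^r$ is a lacunary activation if, for all sufficiently large $r$, we have $c_r=2^{-r}$ when $r\in\{s_1,s_2,\dots\}$ and $c_r=0$ otherwise.*

Such a function is analytic on $|z|<2$. Any finite number of its coefficients can be chosen freely. It can therefore approximate the sigmoid on $[-1,1]$, together with any finite number of derivatives, as closely as desired.

**Theorem 13 (Polytopes and finite sets)** *Let $\phi$ be a lacunary activation, let $m\ge5$ be an integer, and put $k=(2^{m+2}+1)m+1$. Consider the two-layer architecture*

$$g(\theta,z)=\sum_{i=1}^k\theta_i\phi(z_i),\qquad\theta\in[-1,1]^k.$$

*There is a sequence of pairs $(d,T)$ with $T\to\infty$ and $d=T^{o(1)}$ for which the following holds. For each pair there are a polytope $\mathcal P\subset[-1,1]^d$, defined by at most $d^2$ inequalities, and a finite set $\mathcal Q\subset\mathcal P$, such that*

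$$R_T^*(g,\mathcal P)\ge c\,T^{2/3-3/m},\qquad R_T^*(g,\mathcal Q)\ge c\,T^{1-3/m}.\tag{9}$$

The coordinates of $\mathcal Q$ are the low-degree monomials of a sign vector. On this set an affine function cancels the low-degree part of one neuron. What remains is a very high power of a linear form, whose peak is hard to find. On the rest of $\mathcal P$ the cancellation can fail, so queries there are informative. A bounded number of further neurons makes those queries expensive, which leads to the exponent $2/3$.

**Proposition 14 (Boxes)** *Let $g(\theta,z)=\theta z^s$, with $\theta\in[-1,1]$ and an integer $s\ge1$. If $d\ge128s$ and $T\ge\sigma^2d^s$, then $R_T^*(g,[-1,1]^d)\ge c\sqrt{d^sT}$.*

For a collection $\mathcal D$ of domains of all dimensions, let $\alpha(\mathcal D)$ be the infimum of those $\alpha$ with the following property: for every architecture $g$ there is $C$ such that $R_T^*(g,\mathcal X)\le Cd^CT^\alpha$ for all $T\ge 2$ and all $\mathcal X\subset\mathbb R^d$ in $\mathcal D$.

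**Corollary 15 (The three exponents)**

| Domains $\mathcal D$ | $\alpha(\mathcal D)$ |
|---|---|
| Boxes | $1/2$ |
| Compact convex sets, or just polytopes with at most $d^2$ inequalities | $2/3$ |
| Compact sets, or just finite sets | $1$ |

**Proof** The upper bounds are Theorem 9, Theorem 10 and the trivial bound $CT$. Proposition 14 gives the first lower bound. In Theorem 13 every fixed power of $d$ is $T^{o(1)}$, and $m$ is arbitrary. This gives the other two. ∎

**Remark 16 (Constraints can make the problem harder)** *The hard networks of Theorem 13 satisfy Assumption 1 on the whole cube $[-1,1]^d$. On that cube GO-Slice has regret $T^{1/2+o(1)}$ for the same pairs $(d,T)$. Eluder dimension and covering numbers can only decrease when a function class is restricted to a smaller domain. Hence Theorem 9 cannot follow from a general bound in terms of these quantities, such as that of Russo and Van Roy (2013).*

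## 5. Discussion

Appendix A reviews earlier work and the origin of the tools, and Appendix B collects auxiliary lemmas. Our results concern fixed architectures and do not bound running time. The upper bounds apply to the standard analytic activations, but Theorem 13 does not. It remains open whether exact sigmoid networks of fixed width admit regret $\mathrm{poly}(d,\log T)\sqrt T$ on every convex set. Theorem 13 shows that a proof would need a property of the sigmoid that arbitrarily small analytic perturbations destroy.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*, 2020.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

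I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

A. Brudnyi. On local behavior of analytic functions. *Journal of Functional Analysis*, 169, 1999.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

D. Dey, S. Bhore, and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.

J. Djolonga, A. Krause, and V. Cevher. High-dimensional Gaussian process bandits. In *NeurIPS*, 2013.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.

B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.

C. Liu and Y.-X. Wang. Global optimization with parametric function approximation. Short version, 2022. Conference version in *ICML*, 2023, arXiv:2211.09100.

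Z. Liu, Y. Kang, and T. Lee. Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025, 2026.

R. Oliveira. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160, 2026.

S. Onn and U. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32, 2004.

*Optimal and dimension free regret for multi-index bandits.* arXiv:2612.34438, 2026.

P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

N. Roytwarf and Y. Yomdin. Bernstein classes. *Annales de l'Institut Fourier*, 47, 1997.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

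H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47, 2022.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

L. N. Trefethen. Multivariate polynomial approximation in the hypercube. *Proceedings of the AMS*, 145, 2017.

K. Xu, H. Bastani, S. Goel, and O. Bastani. Stochastic bandits with ReLU neural networks. arXiv:2405.07331, 2024.

Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. In *ICML*, 2022.

## Appendix A. Related Work

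The closest work is that of Liu and Wang (2022, 2023), from which we take the problem, the MLE oracle and the exploration-first algorithm. The conference version proves regret $\tilde O(d_w^2\sqrt T/\mu)$ with $d_w$ parameters. It allows any domain and any twice differentiable family that satisfies its conditions on the loss. We drop those conditions and instead use the form (3) and the geometry of the domain. Kernel methods (Srinivas et al., 2010), including their extension to nonlinear parametric models (Oliveira, 2026), give bounds through a kernel's information gain or posterior variance.

Sharp dependence on $d$ is known for special non-concave rewards on the Euclidean ball. Huang et al. (2021) treat structured polynomials, and Proposition 14 is the analogue for the cube of their lower bound. Rajaraman et al. (2023) treat one neuron with a known link that is monotone, or even and monotone on $[0,1]$. Without analyticity, a single ReLU unit can require exponentially many queries (Dong et al., 2021). Xu et al. (2024) give positive results for a restricted class of ReLU networks.

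Index models with unknown links are studied by Djolonga et al. (2013), who assume a non-degenerate gradient covariance. More recent work includes Dey et al. (2026), Liu et al. (2026) and arXiv:2612.34438. We know of no earlier bound of the form (7) for general analytic networks on a box, and of no earlier separation like Corollary 15.

Several of our tools are borrowed.

- Lemma 6 uses the usual exponential-moment argument for the MLE, as in Agarwal et al. (2020).
- Theorem 7 is a Remez-type inequality. Such inequalities for analytic functions appear in Roytwarf and Yomdin (1997) and Brudnyi (1999). The passage from segments to convex sets goes back to Brudnyi and Ganzburg (1973). We give a direct proof of the version we need.
- Theorem 8 uses barycentric spanners (Awerbuch and Kleinberg, 2008) reweighted by estimated gaps, as in Zhu et al. (2022). Its dyadic patches resemble the cap coverings of Bárány and Larman (1988).
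- Sampling by estimated gaps and refitting in epochs follow Abe and Long (1999) and Simchi-Levi and Xu (2022).
- The polytope in Theorem 13 is that of Sherali and Adams (1990). The penalty that forces integrality adapts Pardalos and Vavasis (1991).

## Appendix B. Auxiliary Lemmas

**Lemma 17 (Polynomial approximation)** *For each $\theta\in\Theta$, some polynomial of degree at most $C\log T$ is within $1/(2T)$ of $g(\theta,\cdot)$ on $[-1,1]^k$.*

This is the multivariate form of Bernstein's theorem; see Trefethen (2017). By compactness, the functions $g(\theta,\cdot)$ extend holomorphically, with a common bound, to a common product of ellipses around $[-1,1]$. Their Chebyshev series therefore converge at a common geometric rate.

**Lemma 18 (Edge directions; cf. Onn and Rothblum, 2004)** *If every edge of a polytope $\mathcal X$ is parallel to one of $e\ge1$ lines, then $V_k(\mathcal X)\le2e^{k-1}$.*

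**Proof** Fix $A$. Take the hyperplanes through the origin of $\mathbb R^k$ that are orthogonal to the nonzero images of the edge directions. They form at most $2\sum_{i<k}\binom{e-1}{i}\le2e^{k-1}$ open regions. Each vertex of $A(\mathcal X)$ is the unique maximizer of $u\mapsto a^\top u$ for some $a$ in one of these regions. A vertex of $\mathcal X$ maximizes $a^\top A(x)$ exactly when no incident edge improves it, and this depends only on the region of $a$. So each region selects one vertex of $A(\mathcal X)$. ∎

**Lemma 19 (Moments)** *If $b$ is uniform on $\{\pm1\}^n$, $x\in[-1,1]^n$ and $s\ge1$ is an integer, then $\mathbb E(b^\top x/n)^{2s}\le(s/n)^s$.*

**Proof** Expanding the power and comparing with Gaussian moments gives $\mathbb E(b^\top x)^{2s}\le(2s-1)!!\,n^s$. By the AM–GM inequality, $(2s-1)!!\le s^s$. ∎

**Lemma 20 (A hidden peak with costly information)** *Let $b$ be uniform on a finite set. Let $f_0,f_b:\mathcal X\to\mathbb R$ be continuous and let $\psi_b,\pi:\mathcal X\to[0,1]$ be measurable. Suppose that $\gamma,\kappa,B>0$, $\nu,\zeta\ge0$ and $K\ge128$ satisfy, for all $x$ and $b$:*

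1. *$\mathbb E_b\psi_b(x)^2\le1/K$;*
2. *$|f_b(x)-f_0(x)|\le\gamma\psi_b(x)+\nu\pi(x)+\zeta$;*
3. *$\max f_b-f_b(x)\ge\gamma/4+\kappa\pi(x)$ whenever $\psi_b(x)\le1/4$;*
4. *$\gamma^2T/K+\nu^2(B+1)+\zeta^2T\le\sigma^2/12$.*

*Then every algorithm has regret at least $\frac1{16}\min\{\gamma T,\kappa B\}$ on some $f_b$.*

**Proof** Let $\tau$ be the first $t$ with $\sum_{i\le t}\pi(x_i)\ge B$, or $T$ if there is none. Let $P_0$ and $P_b$ be the laws of the history up to $\tau$ under $f_0$ and $f_b$. We have $\sum_{t\le\tau}\pi(x_t)^2\le B+1$. The chain rule and conditions 1, 2 and 4 give

$$\mathbb E_b\,\mathrm{KL}(P_0\|P_b)=\frac1{2\sigma^2}\mathbb E_{P_0}\sum_{t\le\tau}\mathbb E_b\big(f_b(x_t)-f_0(x_t)\big)^2\le\frac3{2\sigma^2}\cdot\frac{\sigma^2}{12}=\frac18.$$

By Pinsker's and Jensen's inequalities, $\mathbb E_b\mathrm{TV}(P_0,P_b)\le1/4$.

Give round $t\le\tau$ the weight $\gamma/4+\kappa\pi(x_t)$. The total weight is at least $\min\{\gamma T/4,\kappa B\}$. Let $\mathcal E_b$ be the event that the rounds with $\psi_b(x_t)\le1/4$ carry at least half of it.

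For a fixed history, each round has $\psi_b(x_t)>1/4$ for at most a fraction $16/K\le1/8$ of the indices $b$. By Markov's inequality, $\mathcal E_b$ fails for at most a quarter of them. Hence $\mathbb E_bP_0(\mathcal E_b)\ge3/4$, and so $\mathbb E_bP_b(\mathcal E_b)\ge1/2$. On $\mathcal E_b$, condition 3 shows that the sum of the gaps under $f_b$ is at least half the total weight. ∎

When $\pi\equiv0$ we take $\nu=0$, $\kappa=\gamma$ and $B=T$. The conclusion is then $\gamma T/16$.

## Appendix C. Intermediate Results for the MLE Guarantees

**Lemma 21 (Segments)** *There is an integer $p\ge1$, depending only on $g$, with the following property. Let $\mathcal X$ be convex, $h\in\mathcal F-\mathcal F$ and $x,x'\in\mathcal X$, and put $\tilde h(t)=h((1-t)x+tx')$. For every interval $I\subset[0,1]$ of length $\ell>0$,*

$$\max_{[0,1]}|\tilde h|\le C\ell^{-p}\left(\frac1\ell\int_I\tilde h^2\right)^{1/2}.\tag{10}$$

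**Proof** Every such $\tilde h$ has the form

$$\Psi(\xi,t)=g\big(\theta,(1-t)z_0+tz_1\big)-g\big(\theta',(1-t)z_0'+tz_1'\big),$$

where $\xi=(\theta,\theta',z_0,z_1,z_0',z_1')$ lies in $\Xi=\Theta^2\times[-1,1]^{4k}$. The function $\Psi$ is analytic near the compact set $\Xi\times[0,1]$, and it does not depend on $d$ or $\mathcal X$.

The ring of germs of real-analytic functions at a point is Noetherian. So at each point of $\Xi\times[0,1]$, the ideals generated by $\Psi,\partial_t\Psi,\dots,\partial_t^j\Psi$ stabilize as $j$ grows. For some $j$, and on some neighborhood of the point,

$$\partial_t^{j+1}\Psi=\sum_{i\le j}a_i\,\partial_t^i\Psi$$

with analytic coefficients $a_i$. Differentiating in $t$ gives such an identity for every larger $j$ on the same neighborhood. Cover $\Xi\times[0,1]$ by finitely many smaller neighborhoods, each relatively compact in one of these. We obtain a single $p\ge1$ with

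$$|\tilde h^{(p+1)}(t)|\le C\|J(t)\|_2,\qquad J=(\tilde h,\tilde h',\dots,\tilde h^{(p)}),\qquad t\in[0,1].\tag{11}$$

It follows that $\|J'\|_2\le C\|J\|_2$. Put $J_*=\max_t\|J(t)\|_2$. By Grönwall's inequality, $\|J(t)\|_2\ge cJ_*$ for all $t\in[0,1]$.

Write $I=[t_0,t_0+\ell]$. For $u\in[0,1]$, Taylor's theorem and (11) give

$$\Big|\tilde h(t_0+\ell u)-\sum_{i\le p}\frac{\tilde h^{(i)}(t_0)\ell^i}{i!}u^i\Big|\le C\ell^{p+1}J_*.$$

The polynomial has a coefficient of size at least $c\ell^pJ_*$. All norms on polynomials of degree at most $p$ are equivalent, so its $L^2[0,1]$ norm is also at least $c\ell^pJ_*$. If $\ell$ is at most a constant $\ell_0$, the remainder is at most half of this. Then (10) follows, because $\max|\tilde h|\le J_*$. If $\ell>\ell_0$, apply the bound to a subinterval of length $\ell_0$. ∎

**Proof of the bound in Remark 11** The argument above uses the architecture only through (11). For two-layer sigmoid networks, $\tilde h$ is a constant plus a linear combination of $2k$ functions $1/(1+e^{-z_i(t)})$, where the $z_i$ are affine and uniformly bounded. Put $Q=\prod_i(1+e^{-z_i})\ge1$. Then $Q\tilde h$ is a linear combination of $4^k$ exponentials with bounded rates. It is therefore annihilated by a monic differential operator of order $4^k$ with bounded constant coefficients. Expanding by Leibniz's rule and dividing by $Q$ gives (11) with $p+1=4^k$. ∎

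## Appendix D. Proofs of the Main Results

### D.1 Proof of Lemma 6

Fix $f'\in\mathcal F_T$ and put $h=f'-f$. Its excess square loss is

$$Z(f')=\sum_i\big(h(x_i)^2-2\epsilon_ih(x_i)\big).$$

Since $|h|\le2$,

$$\mathbb E\Big[e^{-(h(x_i)^2-2\epsilon_ih(x_i))/(4\sigma^2)}\,\Big|\,x_i\Big]=e^{-h(x_i)^2/(8\sigma^2)}\le1-c\,h(x_i)^2.$$

By independence, $\mathbb E\exp\big(c\sum_i\|h\|_{S_i}^2-Z(f')/(4\sigma^2)\big)\le1$. Markov's inequality and a union bound show that, with probability at least $1-T^{-2}$, every $f'\in\mathcal F_T$ satisfies

$$c\sum_i\|f'-f\|_{S_i}^2\le\frac{Z(f')}{4\sigma^2}+\log(T^2|\mathcal F_T|).$$

The oracle minimizes $Z$, and some member of $\mathcal F_T$ is within $1/T$ of $f$. Hence $Z(\hat f)\le1+2\max_i|\epsilon_i|$. This is at most $C\log T$ with probability at least $1-T^{-2}$. ∎

### D.2 Proof of Theorem 7

Let $x_0$ maximize $|h|$ on $S$. Draw $X\sim\mathcal U(S)$ and put $X_t=(1-t)x_0+tX$. Let $I=[1-\frac1{2d},1]$.

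For $t\in I$, the point $X_t$ is uniform on a subset of $S$ of relative volume $t^{\dim S}\ge1/2$. So $\mathbb Eh(X_t)^2\le2\|h\|_S^2$. Apply Lemma 21 to the segment from $x_0$ to $X$, square, and take expectations:

$$h(x_0)^2\le Cd^{2p}\,\frac1{|I|}\int_I\mathbb Eh(X_t)^2\,dt\le Cd^{2p}\|h\|_S^2.\qquad∎$$

### D.3 Proof of Theorem 8

Write $\hat f=g(\hat\theta,\hat A(\cdot))$. Then $\omega(x)$ is a continuous function of $\hat A(x)$. The shadow $\hat A(\mathcal X)$ is a polytope with at most $V$ vertices. Choose a preimage in $\mathcal X$ of each vertex.

**Step 1: Patches.** A patch consists of vertices $v_0,\dots,v_k$ of the shadow, with repetitions allowed, and powers of two $\mu_0,\dots,\mu_k\in[\frac1{2(k+1)T},1]$, such that

$$\Lambda=\Big\{\lambda\in\mathbb R^{k+1}:\ \sum_i\lambda_i=1,\ \ \mu_i\le\lambda_i\le2\mu_i\text{ for all }i\Big\}$$

is nonempty. There are at most $CV^{k+1}(\log T)^{k+1}$ patches.

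Fix a patch. Let $\chi_i$ be the chosen preimage of $v_i$, and put $\bar\mu=\sum_i\mu_i$. Define the nonempty compact convex set

$$Y=\Big\{y\in\mathcal X:\ \hat A(y)=\bar\mu^{-1}\sum_i\mu_iv_i\Big\}.$$

For $\lambda\in\Lambda$ and $y\in Y$ put

$$x(\lambda,y)=\bar\mu y+\sum_i(\lambda_i-\mu_i)\chi_i,\qquad S(\lambda)=\{x(\lambda,y):y\in Y\}.$$

The point $x(\lambda,y)$ is a convex combination of points of $\mathcal X$, and $\hat A$ maps it to $\sum_i\lambda_iv_i$. So $S(\lambda)$ is a compact convex subset of $\mathcal X$ on which $\omega$ has a constant value, denoted $\omega(\lambda)$. If $y\sim\mathcal U(Y)$, then $x(\lambda,y)\sim\mathcal U(S(\lambda))$.

**Step 2: $S(\lambda)$ controls its whole slice.** Let $\lambda\in\Lambda$, and let $x'\in\mathcal X$ satisfy $\hat A(x')=\sum_i\lambda_iv_i$. Put $\chi=\sum_i\lambda_i\chi_i$ and

$$y=\bar\mu^{-1}\Big(\tfrac12x'+\sum_i(\mu_i-\tfrac12\lambda_i)\chi_i\Big).$$

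The coefficients are nonnegative and sum to one, and $\hat A(y)=\bar\mu^{-1}\sum_i\mu_iv_i$. Thus $y\in Y$, and

$$\tfrac12(x'+\chi)=x(\lambda,y)\in S(\lambda).$$

The same argument with $\chi$ in place of $x'$ shows that $\chi\in S(\lambda)$. So half of the segment from $\chi$ to $x'$ lies in $S(\lambda)$. Lemma 21 with $\ell=1/2$, followed by Theorem 7, gives

$$|h(x')|\le C\max_{S(\lambda)}|h|\le Cd^{\,p}\|h\|_{S(\lambda)}.\tag{12}$$

**Step 3: A few values of $\lambda$ suffice.** For fixed $y$, the map $\lambda\mapsto x(\lambda,y)$ is affine. By Lemma 17, $h(x(\lambda,y))$ is within $1/T$ on $\Lambda$ of a polynomial in $\lambda$ of degree at most $C\log T$. The degree bound does not depend on $h$ or $y$. Let $\Phi(\lambda)\in\mathbb R^N$ list the monomials up to this degree, so that $N\le C(\log T)^{k+1}$.

The set $\{\Phi(\lambda)/\omega(\lambda):\lambda\in\Lambda\}$ is compact. Choose from it a basis of its span with maximal absolute determinant, and let $\lambda^1,\dots,\lambda^r$, with $r\le N$, be the corresponding points. By Cramer's rule, every element of the set is a combination of this basis with coefficients in $[-1,1]$. Since $\omega\ge\eta$, for all $h$, $y$ and $\lambda$ we get

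$$\frac{|h(x(\lambda,y))|}{\omega(\lambda)}\le\sum_{j\le r}\frac{|h(x(\lambda^j,y))|}{\omega(\lambda^j)}+\frac{N+1}{T\eta}.$$

Taking $L^2$ norms over $y\sim\mathcal U(Y)$ yields

$$\frac{\|h\|_{S(\lambda)}}{\omega(\lambda)}\le(N+1)\left(\max_{j\le r}\frac{\|h\|_{S(\lambda^j)}}{\omega(\lambda^j)}+\frac1{T\eta}\right).\tag{13}$$

The design consists of the sets $S(\lambda^j)$ from all patches. It does not depend on $h$, and it has at most $CV^{k+1}(\log T)^{2k+2}$ members.

**Step 4: Every point is close to a patch.** Let $x\in\mathcal X$. By Carathéodory's theorem, $\hat A(x)=\sum_{i=0}^k\lambda_i^\circ v_i$ for some vertices $v_i$ and convex weights $\lambda_i^\circ$. Put

$$x'=\Big(1-\frac1T\Big)x+\frac1{(k+1)T}\sum_i\chi_i,\qquad\lambda_i=\Big(1-\frac1T\Big)\lambda_i^\circ+\frac1{(k+1)T}.$$

Then $\hat A(x')=\sum_i\lambda_iv_i$. Rounding each $\lambda_i$ down to a power of two gives a patch with $\lambda\in\Lambda$. So (12) and (13) bound $|h(x')|/\omega(x')$.

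Every map $A$ allowed in (3) satisfies $\|A(x)-A(x')\|_\infty\le2/T$. Since $g$ is Lipschitz and $\omega\ge\eta\ge1/T$, we have $|h(x)-h(x')|\le C/T$ and $\omega(x')\le C\omega(x)$. Therefore

$$\frac{|h(x)|}{\omega(x)}\le C\,\frac{|h(x')|}{\omega(x')}+\frac C{T\eta},$$

which proves (6). ∎

### D.4 Proof of Theorem 9

Given the past, the queries of one iteration are independent, so Lemma 6 applies to every completed iteration. There are at most $T$ of these. The event that (4) fails in one of them has probability at most $2/T$ and contributes at most $4$ to the regret. We work outside this event.

We claim that each pair $(\hat f,\eta)$ held by the algorithm satisfies

$$|\hat f(x)-f(x)|\le\tfrac14(\Delta(x)+\eta)\quad\text{for all }x\in\mathcal X.\tag{14}$$

This holds at the start, because $|\hat f-f|\le2$ and $\eta=8$. Whenever (14) holds, we have $|\max\hat f-f^*|\le\eta/4$. Hence $|\omega-(\Delta+\eta)|\le\Delta/4+\eta/2$, and so

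$$\tfrac12(\Delta+\eta)\le\omega\le\tfrac32(\Delta+\eta).\tag{15}$$

Consider a completed iteration that starts from such a pair. Let $h$ be the new fit minus $f$. By (4), $n_j\|h\|_{S_j}^2\le E$, so

$$\frac{\|h\|_{S_j}}{\omega_j}\le\sqrt{E/\beta}=\frac1{24H}.$$

Also $\eta>\eta_{\min}\ge24H/\sqrt T$. So Theorem 8 applies, and $H/(T\eta)\le1/24$. By (6) and (15),

$$|h|\le\frac\omega{12}\le\frac18(\Delta+\eta)\le\frac14\Big(\Delta+\frac\eta2\Big).$$

This is (14) for the next pair.

By (15), a query in $S_j$ has gap at most $2\omega_j$. Since $\omega_j^2\le100\le\beta$, we have $n_j\le2\beta/\omega_j^2$. An iteration, completed or not, therefore costs at most $4M\beta/\eta$. Summing the geometric series, Phase I costs at most $8M\beta/\eta_{\min}$.

In Phase II the query has $\omega=\eta\le\eta_{\min}$, so its gap is at most $2\eta_{\min}$. In total,

$$R_T\le10\sqrt{M\beta T}+4.$$

Substituting the values of $M$, $H$ and $E$ gives (7). There are $O(\log T)$ iterations, because $\eta_{\min}\ge T^{-1/2}$. For boxes, insert $V\le2d^{k-1}$. ∎

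### D.5 Proof of Theorem 10

If $n=T$, the bound follows from $R_T\le2n$. Otherwise apply Lemma 6 and Theorem 7 with $S=\mathcal X$. With probability at least $1-2T^{-2}$,

$$\max_{\mathcal X}|\hat f-f|\le Cd^{\,p}\sqrt{E/n}.$$

A maximizer of $\hat f$ then has gap at most twice this amount. Hence

$$R_T\le2n+CTd^{\,p}\sqrt{d\log T/n}+2,$$

and the choice of $n$ gives (8). ∎

### D.6 Proof of Theorem 13

All statements below hold for sufficiently large $j$. Put

$$s=s_j,\qquad D=s_{j-1},\qquad n=2^ms,\qquad T=2^{ms},\qquad\varepsilon=2^{-s}=T^{-1/m}.$$

**Step 1: The domains.** There is one coordinate $x_S$ for each $S\subset[n]$ with $1\le|S|\le D$. We set $x_\emptyset=1$ and write $x_i$ for $x_{\{i\}}$. The dimension satisfies $\log d\le D\log(n+1)=o(s)$, so $d=T^{o(1)}$.

For a sign vector $\xi$, write $\xi_S=\prod_{i\in S}\xi_i$. Let $\mathcal P$ be defined by

$$\sum_{S\subset J}x_S\xi_S\ge0\qquad\text{for all }J\subset[n]\text{ with }|J|=D\text{ and all }\xi\in\{\pm1\}^J.\tag{16}$$

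These are $2^D\binom nD\le d^2$ inequalities. For each $J$, the left side of (16) divided by $2^D$ is a probability distribution on $\{\pm1\}^J$ with $\mathbb E\xi_S=x_S$ for $S\subset J$. We call it a local distribution of $x$. In particular, $\mathcal P\subset[-1,1]^d$.

For $b\in\{\pm1\}^n$, the point $x^b=(b_S)_S$ satisfies (16), because the left side equals $\prod_{i\in J}(1+b_i\xi_i)$. Let $\mathcal Q$ be the set of these points.

For $x\in\mathcal P$, let $\bar x_i\in\{\pm1\}$ be the sign of $x_i$, taking $+1$ at zero. Put

$$\pi(x)=\max_{i\in[n]}\frac{1-|x_i|}2.$$

Under a local distribution, $\xi_i\ne\bar x_i$ has probability at most $\pi(x)$. A union bound gives

$$\Big|x_S-\prod_{i\in S}\bar x_i\Big|\le2|S|\,\pi(x).\tag{17}$$

**Step 2: The hidden peak.** For $b\in\{\pm1\}^n$ and $1\le r\le D$, define the affine function

$$a_{b,r}(x)=n^{-r}\sum_{i_1,\dots,i_r\in[n]}b_{i_1}\cdots b_{i_r}\,x_{\{i_1\}\triangle\cdots\triangle\{i_r\}},$$

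where $\triangle$ is the symmetric difference. Put $a_{b,0}=1$. These functions are bounded by $1$ on $[-1,1]^d$. By (17),

$$|a_{b,r}(x)-(b^\top\bar x/n)^r|\le2r\,\pi(x)\qquad\text{on }\mathcal P.$$

Define

$$\ell_b=\sum_{r\le D}c_ra_{b,r},\qquad h_b=\phi(a_{b,1})-\ell_b,\qquad\psi_b(x)=(b^\top\bar x/n)^s\in[0,1].$$

The first term of $\phi$ beyond degree $D$ is $\varepsilon z^s$. The later terms sum to at most $2^{1-s_{j+1}}\le1/T$ on $[-1,1]$. Since $\sum_rr|c_r|<\infty$, we obtain

$$|h_b(x)-\varepsilon\psi_b(x)|\le C\pi(x)+1/T\qquad\text{on }\mathcal P.\tag{18}$$

For uniform $b$, Lemma 19 gives $\mathbb E_b\psi_b(x)^2\le(s/n)^s=1/T$. Also $\psi_b(x^b)=1$.

**Step 3: The penalty.** Split $[n]$ into $2^{m+2}$ groups of size $s/4$. Within a group $G$, number the indices $1,\dots,s/4$ and define the affine functions

$$u_G=\sum_i4^{-i}x_i,\qquad v_G=\sum_{i,i'}4^{-i-i'}x_{\{i\}\triangle\{i'\}}.$$

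Both are bounded by $1$ on $[-1,1]^d$. For $x\in\mathcal P$ and $i<i'$, a local distribution gives

$$|x_{\{i,i'\}}-x_ix_{i'}|=|\mathbb E(\xi_i-x_i)\xi_{i'}|\le\mathbb E|\xi_i-x_i|=1-x_i^2.$$

Since $16^{-s/4}=\varepsilon$, it follows that

$$v_G-u_G^2\ge\sum_i16^{-i}(1-x_i^2)\Big(1-2\sum_{l\ge1}4^{-l}\Big)\ge\frac\varepsilon3\sum_{i}(1-x_i^2).$$

Let $\Gamma=\sum_G(v_G-u_G^2)$. Then

$$\Gamma\ge\tfrac23\varepsilon\pi\ \text{ on }\mathcal P,\qquad\Gamma=\pi=0\ \text{ on }\mathcal Q.\tag{19}$$

**Step 4: Realization by a two-layer network.** For $\delta\in(0,1]$, consider

$$F_b=-\Gamma+\delta h_b=\sum_Gu_G^2-\Big(\sum_Gv_G+\delta\ell_b\Big)+\delta\phi(a_{b,1}).$$

It consists of $2^{m+2}$ squares, one affine function bounded by a constant on the cube, and one neuron.

Since $\phi$ is not a polynomial, there is $z_0\in(-\frac12,\frac12)$ with $\phi'(z_0)\phi''(z_0)\ne0$. For $r\in\{1,2\}$, solve the Vandermonde system

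$$\sum_{i=1}^mq_{r,i}(i/m)^l=\mathbf 1\{l=r\}\,\frac{r!}{\phi^{(r)}(z_0)},\qquad l=0,\dots,m-1.$$

Taylor's theorem gives, for $|z|\le1$,

$$\Big|\sum_{i=1}^mq_{r,i}\,\phi(z_0+\varepsilon iz/m)-\varepsilon^rz^r\Big|\le C\varepsilon^m=C/T.$$

All these pre-activations lie in $[-1,1]$. Use $r=2$ for each square. Use $r=1$ for the affine term, after dividing that term by its constant bound. Put $\rho=c\varepsilon^2$, with $c$ small enough that all output weights needed for $\rho F_b$ lie in $[-1,1]$. We obtain networks $f_b$ of width $(2^{m+2}+1)m+1=k$ that satisfy Assumption 1 on $[-1,1]^d$, with

$$|f_b-\rho F_b|\le C/T.\tag{20}$$

**Step 5: The bound on $\mathcal P$.** Take $\delta=T^{-1/3}$. We apply Lemma 20 with

$$f_0=-\rho\Gamma,\quad K=T,\quad\gamma=\rho\delta\varepsilon,\quad\kappa=\rho\varepsilon/3,\quad\nu=C\rho\delta,\quad\zeta=C/T,\quad B=T^{2/3}.$$

Condition 1 was shown in Step 2. Condition 2 follows from (18) and (20).

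For condition 3, note that $\delta/\varepsilon\to0$. So (18), (19) and (20) give

$$f_b(x)\le\gamma\psi_b(x)-\kappa\pi(x)+C/T,\qquad f_b(x^b)\ge\gamma-C/T.$$

Since $m\ge5$, we have $\gamma T=cT^{2/3-3/m}\to\infty$, and condition 3 follows.

The left side of condition 4 is at most $\gamma^2+C\rho^2+C/T$, which tends to zero. The lemma gives

$$R_T^*(g,\mathcal P)\ge\tfrac1{16}\min\{\gamma T,\kappa B\}\ge c\,\varepsilon^3T^{2/3}=c\,T^{2/3-3/m}.$$

**Step 6: The bound on $\mathcal Q$.** Take $\delta=1$ and $\gamma=\rho\varepsilon=cT^{-3/m}$. On $\mathcal Q$ we have $\pi=\Gamma=0$, so $|f_b-\gamma\psi_b|\le C/T$. Since $\gamma\to0$ and $\gamma T\to\infty$, Lemma 20 applies with $f_0=0$, $K=T$ and $\zeta=C/T$. It gives

$$R_T^*(g,\mathcal Q)\ge\gamma T/16=c\,T^{1-3/m}.\qquad∎$$

### D.7 Proof of Proposition 14

Put $K=(d/s)^s\ge128$ and $\gamma=\sigma\sqrt{K/(12T)}\le1$. For $b\in\{\pm1\}^d$, let

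$$f_b(x)=\gamma(b^\top x/d)^s,\qquad\psi_b(x)=|b^\top x/d|^s.$$

Each $f_b$ belongs to $\mathcal F$ and has maximum $\gamma$. By Lemma 19, the conditions of Lemma 20 hold with $f_0=0$, $\pi\equiv0$ and $\zeta=0$. Hence

$$R_T^*(g,[-1,1]^d)\ge\gamma T/16=c\sqrt{d^sT}.\qquad∎$$
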